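\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{\mathcal{A}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ee{{\bf e}}
\def\s{{\bf s}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\tr{\operatorname{tr}}

\title{\bf Block Proofs of the Nuclear Norm Bounds and the Rank-One
Decomposition of Real Biquadratic Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\A$ be a real $m\times n\times m\times n$ biquadratic tensor with
$m\le n$, and let $M$ be its $mn\times mn$ flattening. Qi, Hu and Zhang
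proved that $\|M\|_*\le\|\A\|_*\le m\|M\|_*$, and that the two nuclear
norms agree when $\A$ is diagonal. We give a shorter proof, using one
eigenvalue decomposition, the triangle inequality and $2ab\le a^2+b^2$.
It replaces $m$ by the largest number of nonzero $n\times n$ blocks in a
block row of $M$, so the diagonal case needs no argument of its own.
A single block identity also proves their theorem on biquadratic rank-one
decomposition (with coefficients of either sign), and divides their rank
bound by $m$. By a separate argument, we show that their upper bound on
$\|\A\|_*$ is attained by some nonzero biquadratic tensor if and only if
$m\le2$. This answers a question in their paper.

\medskip\noindent
{\bf Key words.} Biquadratic tensor, nuclear norm, matrix flattening,
biquadratic rank.
\end{abstract}

\section{Introduction}

All vectors, matrices and tensors below are real. We take $m\le n$. This
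costs nothing, since exchanging modes $1,3$ with modes $2,4$ preserves the
norms and ranks that we consider. The symbols $\circ$ and $\otimes$ stand
for the outer product and the Kronecker product.

\begin{definition}
A tensor $\A=(a_{ijkl})\in\R^{m\times n\times m\times n}$ is biquadratic,
written $\A\in BQ(m,n)$, if $a_{ijkl}=a_{kjil}=a_{ilkj}$ for all indices.
Its flattening $M=M(\A)$ is the $mn\times mn$ matrix with entry $a_{ijkl}$
in row $(i,j)$ and column $(k,l)$, the pairs being ordered
lexicographically. We call $\A$ diagonal if $M$ is diagonal.
\end{definition}

Such tensors occur in elasticity theory \cite{QDH09}. The nuclear norm of
a tensor is NP-hard to compute in general \cite{FL18}, so it is useful to
compare it with the nuclear norm of a matrix. Hu \cite{Hu15} did so for
flattenings along one mode. For $\A\in BQ(m,n)$, Qi, Hu and Zhang
\cite[Theorem 5.2]{QHZ19} proved that
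\begin{equation}\label{main}
\|M\|_*\le\|\A\|_*\le\min\{m,n\}\,\|M\|_*,
\end{equation}
with equality on the left for diagonal tensors. We regard this as the main
theorem of \cite{QHZ19}, and our first aim is to simplify its proof. We also
treat the decomposition theorem \cite[Theorem 3.1]{QHZ19}.

The proof of (\ref{main}) in \cite{QHZ19} obtains the lower bound by duality
from a comparison of spectral norms. For the upper bound, it diagonalizes
$M$, folds each of the $mn$ eigenvectors into a matrix, and takes a singular
value decomposition of each of these matrices. A third argument handles
diagonal tensors. The shortest earlier proof of the upper bound that we know
is that of Palazuelos \cite[proof of Theorem 0.1]{Pa12}, written for quantum
states with $m=n$. It too takes a singular value (Schmidt) decomposition of
each eigenvector.

We leave the eigenvectors in their original coordinates and cut them into
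$m$ pieces. This removes all of these singular value decompositions. It also
keeps the zero blocks of $M$ visible, so that the upper bound and the
diagonal case become one inequality. The ingredients are familiar. Hu
\cite[Lemma 5.1]{Hu15} cut a tensor into coordinate fibers to compare its
nuclear and Frobenius norms, and Li \cite{Li16} bounded the nuclear norm
through partitions into subtensors. Our last step is the usual estimate of
the spectral radius of a graph by its maximum degree.

Section 2 contains the whole proof of the main theorem. Section 3 proves the
decomposition theorem. In Section 4, we decide when the upper bound in
(\ref{main}) can be attained; the earlier sections do not depend on it.
Section 5 has two closing remarks. No result of \cite{QHZ19} is used.

Vectors are set in bold, matrices in capitals and tensors in calligraphic
type. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the
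Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product,
and $\ee_1,\dots,\ee_m$ for the standard basis of $\R^m$.

\section{Nuclear Norm Bounds from the Blocks of the Flattening}

The nuclear norm of a matrix is the sum of its singular values. The nuclear
norm of $\A\in\R^{m\times n\times m\times n}$ is
\begin{equation}\label{def}
\|\A\|_*=\inf\Big\{\sum_t|\lambda_t|\,\|\x^{(t)}\|\|\y^{(t)}\|
\|\uu^{(t)}\|\|\vv^{(t)}\| :
\A=\sum_t\lambda_t\,\x^{(t)}\circ\y^{(t)}\circ\uu^{(t)}\circ\vv^{(t)}\Big\},
\end{equation}
where the sums are finite. Normalizing the vectors gives the form of the
definition used in \cite{QHZ19}. The map $\A\mapsto M(\A)$ is a linear
bijection, and
\begin{equation}\label{atom}
M(\x\circ\y\circ\uu\circ\vv)=(\x\otimes\y)(\uu\otimes\vv)^\top
=(\x\uu^\top)\otimes(\y\vv^\top).
\end{equation}
View $M$ as an $m\times m$ array of blocks
$A_{ik}=(a_{ijkl})_{j,l=1}^n$. Then $\A$ is biquadratic exactly when
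$A_{ik}=A_{ki}=A_{ik}^\top$ for all $i,k$. In that case $M$ is symmetric.

\begin{theorem}\label{t1}
Let $\A\in BQ(m,n)$, and assume that each block row of $M=M(\A)$ has at most
$d$ nonzero blocks. Then
$$\|M\|_*\le\|\A\|_*\le d\,\|M\|_*.$$
\end{theorem}
{\bf Proof} The rank-one matrix (\ref{atom}) has nuclear norm
$\|\x\|\|\y\|\|\uu\|\|\vv\|$. Hence, flattening any decomposition in
(\ref{def}) and applying the triangle inequality gives the lower bound.

For the upper bound, write $M=\sum_t\lambda_t\z^{(t)}(\z^{(t)})^\top$ with
orthonormal eigenvectors $\z^{(t)}$, so that $\|M\|_*=\sum_t|\lambda_t|$.
Cut $\z^{(t)}$ into consecutive pieces
$\z^{(t)}_1,\dots,\z^{(t)}_m\in\R^n$. Then
$A_{ik}=\sum_t\lambda_t\z^{(t)}_i(\z^{(t)}_k)^\top$. With
$\Omega=\{(i,k):A_{ik}\ne0\}$, this says that
$$\A=\sum_t\sum_{(i,k)\in\Omega}\lambda_t\,
\ee_i\circ\z^{(t)}_i\circ\ee_k\circ\z^{(t)}_k.$$
The set $\Omega$ is symmetric, so each index occurs at most $d$ times in
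each of the two positions. Since $\sum_i\|\z^{(t)}_i\|^2=1$, definition
(\ref{def}) gives
$$\|\A\|_*\le\sum_t|\lambda_t|\sum_{(i,k)\in\Omega}
\frac{\|\z^{(t)}_i\|^2+\|\z^{(t)}_k\|^2}{2}
\le d\sum_t|\lambda_t|=d\,\|M\|_*.$$
\qed

\begin{corollary}[{\cite[Theorem 5.2]{QHZ19}}]\label{c1}
Every $\A\in BQ(m,n)$ satisfies (\ref{main}). If $\A$ is diagonal, then
$$\|\A\|_*=\|M\|_*=\sum_{i=1}^m\sum_{j=1}^n|a_{ijij}|.$$
\end{corollary}
{\bf Proof} Take $d=m=\min\{m,n\}$ in general. For a diagonal tensor take
$d=1$; the singular values of $M$ are then the numbers $|a_{ijij}|$.
\qed

Theorem \ref{t1} says more than Corollary \ref{c1}. For $\A\in BQ(m,n)$, the
two norms agree whenever $M$ is block diagonal. They differ by a factor of
at most $3$ whenever $M$ is block tridiagonal, however large $m$ and $n$ are.

\section{Rank-One Decomposition from a Block Identity}

A biquadratic rank-one decomposition of $\A$ is an expression
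\begin{equation}\label{dec}
\A=\sum_{t=1}^r\lambda_t\,\x^{(t)}\circ\y^{(t)}\circ\x^{(t)}\circ\y^{(t)},
\qquad\lambda_t\in\R.
\end{equation}
The least possible $r$ is the biquadratic rank $BR(\A)$. The definition in
\cite{QHZ19} is printed without the coefficients $\lambda_t$, but the proof
there produces coefficients of both signs. They are needed: without them,
(\ref{dec}) would force $M$ to be positive semi-definite.

\begin{theorem}\label{t2}
Every $\A\in BQ(m,n)$ has a decomposition (\ref{dec}), and
$$BR(\A)\le n\cdot\frac{m(m+1)}{2}.$$
\end{theorem}
{\bf Proof} We have
\begin{equation}\label{lap}
M=\sum_{i=1}^m\ee_i\ee_i^\top\otimes\Big(\sum_{k=1}^mA_{ik}\Big)
-\sum_{i<k}(\ee_i-\ee_k)(\ee_i-\ee_k)^\top\otimes A_{ik}.
\end{equation}
Indeed, as $A_{ik}=A_{ki}$, block $(i,k)$ of the right side is $A_{ik}$ for
$i\ne k$, and block $(i,i)$ is $\sum_kA_{ik}-\sum_{k\ne i}A_{ik}=A_{ii}$.
Each of the $m(m+1)/2$ terms has the form $\x\x^\top\otimes B$ with $B$
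symmetric. Diagonalize $B=\sum_{j=1}^n\mu_j\y^{(j)}(\y^{(j)})^\top$. By
(\ref{atom}),
\begin{equation}\label{term}
\x\x^\top\otimes B
=M\Big(\sum_{j=1}^n\mu_j\,\x\circ\y^{(j)}\circ\x\circ\y^{(j)}\Big),
\end{equation}
so each term contributes at most $n$ summands to (\ref{dec}).
\qed

The bound in \cite[Theorem 3.1]{QHZ19} is
$mn\min\{m(m+1)/2,\,n(n+1)/2\}$, which is $m$ times the bound above. Its
proof takes a singular value decomposition of an auxiliary matrix and then
diagonalizes on both sides. Here the vectors $\x^{(t)}$ are fixed in advance,
and only $n\times n$ matrices are diagonalized. Existence of (\ref{dec}) also
follows from a theorem of Nie and Yang \cite[Theorem 3.2]{NY19}, whose proof
likewise works with slices. Identity (\ref{lap}) is the block version of the
expansion of a graph Laplacian over its edges.

\section{Equality in the Upper Bound}

After their Theorem 5.2, Qi, Hu and Zhang ask whether equality can hold on
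the right of (\ref{main}). For $m=1$ it always holds. We next consider $m=2$.

\begin{proposition}\label{p1}
For each $n\ge2$, there is a nonzero $\A\in BQ(2,n)$ with
$\|\A\|_*=2\|M\|_*$.
\end{proposition}
{\bf Proof} Take
$$A_{11}=-A_{22}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
A_{12}=A_{21}=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
padded with zeros to size $n\times n$. The nonzero eigenvalues of $M$ are $2$
and $-2$, so $\|M\|_*=4$ and $\langle\A,\A\rangle=8$. Moreover,
$$\langle\A,\x\circ\y\circ\uu\circ\vv\rangle
=(x_1u_1-x_2u_2)(y_1v_1-y_2v_2)+(x_1u_2+x_2u_1)(y_1v_2+y_2v_1).$$
We have $(x_1u_1-x_2u_2)^2+(x_1u_2+x_2u_1)^2=\|\x\|^2\|\uu\|^2$, and the
corresponding sum for $\y,\vv$ is at most $\|\y\|^2\|\vv\|^2$. By the
Cauchy--Schwarz inequality, the displayed quantity is at most
$\|\x\|\|\y\|\|\uu\|\|\vv\|$ in absolute value. Pairing $\A$ with any
decomposition in (\ref{def}) therefore gives $8\le\|\A\|_*$. The reverse
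inequality is (\ref{main}).
\qed

For $m\ge3$, the symmetry $A_{ik}=A_{ki}$ lowers the constant. The proof uses
random signs and a weighted Frobenius norm, which are standard devices in
work on noncommutative Grothendieck inequalities. A related weighted block
estimate, comparing a different pair of norms, appears in \cite{ALPSW18}.

\begin{theorem}\label{t3}
Every $\A\in BQ(m,n)$ satisfies
$$\|\A\|_*\le\sqrt{\frac{m(m+2)}{2}}\;\|M\|_*.$$
\end{theorem}
{\bf Proof} Keep $\lambda_t$ and $\z^{(t)}_i$ from the proof of Theorem
\ref{t1}. For $\varepsilon>0$ and $X\in\R^{n\times n}$, put
$$W=\varepsilon I_n+\sum_t|\lambda_t|\sum_{k=1}^m\z^{(t)}_k(\z^{(t)}_k)^\top,
\qquad N(X)=\|W^{-1/4}XW^{-1/4}\|_F.$$
The matrix $W$ is positive definite, and
$w:=\tr W=\|M\|_*+n\varepsilon$.

We first compare $N$ with the nuclear norm. By the polar decomposition, there
is an orthogonal $U$ with $\|X\|_*=\langle U,X\rangle$. The Cauchy--Schwarz
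inequality gives
$\|W^{1/4}UW^{1/4}\|_F^2=\langle W^{1/2},UW^{1/2}U^\top\rangle\le w$, and
then
\begin{equation}\label{s1}
\|X\|_*=\langle W^{1/4}UW^{1/4},\,W^{-1/4}XW^{-1/4}\rangle\le\sqrt w\,N(X).
\end{equation}

Next, let $\vv\in\R^{mn}$ have pieces $\vv_1,\dots,\vv_m\in\R^n$. Using
$A_{ik}=A_{ki}$ and $2|ab|\le a^2+b^2$, we obtain
$$|\vv^\top M\vv|
=\Big|\sum_t\lambda_t\sum_{i,k}(\vv_i^\top\z^{(t)}_k)(\vv_k^\top\z^{(t)}_i)\Big|
\le\sum_t|\lambda_t|\sum_{i,k}(\vv_i^\top\z^{(t)}_k)^2
\le\sum_i\vv_i^\top W\vv_i.$$
So the symmetric matrix $C$ with blocks $W^{-1/2}A_{ik}W^{-1/2}$ has all its
eigenvalues in $[-1,1]$. Hence
\begin{equation}\label{s2}
\sum_{i,k}N(A_{ik})^2=\langle C,M\rangle
=\sum_t\lambda_t(\z^{(t)})^\top C\z^{(t)}\le\|M\|_*.
\end{equation}

Finally, let $\E$ denote the average over $\s\in\{-1,1\}^m$, and put
$Q(\s)=\sum_{i<k}s_is_kA_{ik}$. The products $s_is_k$ with $i<k$ are
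orthonormal and have mean zero. Therefore
$$M=\sum_i\ee_i\ee_i^\top\otimes A_{ii}+\E\big[\s\s^\top\otimes Q(\s)\big],
\qquad \E\,N(Q(\s))^2=\frac12\sum_{i\ne k}N(A_{ik})^2.$$
By (\ref{term}), a tensor with flattening $\x\x^\top\otimes B$, where $B$ is
symmetric, has nuclear norm at most $\|\x\|^2\|B\|_*$. Combining this with
(\ref{s1}), the Cauchy--Schwarz inequality and (\ref{s2}), we get
\begin{align*}
\|\A\|_*&\le\sum_i\|A_{ii}\|_*+m\,\E\|Q(\s)\|_*\\
&\le\sqrt w\,\bigg[\sqrt m\,\Big(\sum_iN(A_{ii})^2\Big)^{1/2}
+\frac m{\sqrt2}\Big(\sum_{i\ne k}N(A_{ik})^2\Big)^{1/2}\bigg]\\
&\le\sqrt w\,\sqrt{m+\frac{m^2}{2}}\;\|M\|_*^{1/2}.
\end{align*}
Letting $\varepsilon\to0$ completes the proof.
\qed

\begin{corollary}
Some nonzero $\A\in BQ(m,n)$ satisfies $\|\A\|_*=\min\{m,n\}\|M\|_*$ if and
only if $\min\{m,n\}\le2$.
\end{corollary}
{\bf Proof} Use (\ref{main}) for $m=1$ and Proposition \ref{p1} for $m=2$.
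For $m\ge3$ we have $m(m+2)/2<m^2$, so Theorem \ref{t3} rules out equality.
\qed

\section{Final Remarks}

The proof of Theorem \ref{t1} hardly uses the biquadratic structure. It
applies to every tensor in $\R^{m\times n\times m\times n}$ if one starts
from a singular value decomposition of $M$, and if $d$ bounds the number of
nonzero blocks in each block row and in each block column. Theorems \ref{t2}
and \ref{t3} do use the symmetry of the blocks.

The constant in Theorem \ref{t3} is the best possible for $m=2$. We have not
determined the best constant for $m\ge3$, nor the largest biquadratic rank
in $BQ(m,n)$.

\begin{thebibliography}{9}

\bibitem{ALPSW18} G. Aubrun, L. Lami, C. Palazuelos, S.J. Szarek and
A. Winter, ``Universal gaps for XOR games from estimates on tensor norm
ratios'', arXiv:1809.10616, 2018.

\bibitem{FL18} S. Friedland and L.-H. Lim, ``Nuclear norm of higher-order
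tensors'', {\sl Mathematics of Computation} {\bf 87} (2018) 1255--1281.

\bibitem{Hu15} S. Hu, ``Relations of the nuclear norm of a tensor and its
matrix flattenings'', {\sl Linear Algebra and Its Applications} {\bf 478}
(2015) 188--199. Numbering follows arXiv:1412.2443.

\bibitem{Li16} Z. Li, ``Bounds on the spectral norm and the nuclear norm of a
tensor based on tensor partitions'', {\sl SIAM J. Matrix Analysis and
Applications} {\bf 37} (2016) 1440--1452.

\bibitem{NY19} J. Nie and Z. Yang, ``Hermitian tensor decompositions'',
arXiv:1912.07175, 2019.

\bibitem{Pa12} C. Palazuelos, ``On the largest Bell violation attainable by a
quantum state'', arXiv:1206.3695, 2012.

\bibitem{QDH09} L. Qi, H.H. Dai and D. Han, ``Conditions for strong
ellipticity and M-eigenvalues'', {\sl Frontiers of Mathematics in China}
{\bf 4} (2009) 349--364.

\bibitem{QHZ19} L. Qi, S. Hu and X. Zhang, ``Biquadratic tensors, biquadratic
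decomposition and norms of biquadratic tensors'', arXiv:1909.13451, 2019.
Journal version, with Y. Xu: {\sl Frontiers of Mathematics in China}
{\bf 16} (2021) 171--185. Numbering follows the arXiv version.

\end{thebibliography}

\end{document}
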